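# A Short Convergence Proof for the Effective Dai-Liao Conjugate Gradient Method on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov, Stanimirović, Shaini, Ahmad, and Wang stated that their Effective Dai-Liao (EDL) method with backtracking satisfies $\liminf\|g_k\|=0$ when the objective is uniformly convex and its gradient is Lipschitz continuous near the bounded initial level set. We give a short, self-contained proof under the same hypotheses. One orthogonal projection and one application of the convexity inequality to the last step control the search direction. The decreases of the objective then telescope, which gives $\sum\|g_k\|^2<\infty$. A linear rate also follows. No Zoutendijk-type lemma is invoked. The argument avoids an inequality of the original proof that fails for a uniformly convex quadratic in two variables.

## 1. Introduction and Background Results

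Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable function $f$ with gradient $g$. Write $g_k=g(x_k)$, $s_{k-1}=x_k-x_{k-1}$, and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient (CG) method with step sizes $\alpha_k>0$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$

Dai and Liao in [1] introduced the coefficient

$$\beta_k^{\mathrm{DL}}=\frac{g_k^{\mathrm T}y_{k-1}-t\,g_k^{\mathrm T}s_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}},\quad t>0. \tag{3}$$

Ivanov et al. in [2, (18)] replaced $g_k^{\mathrm T}y_{k-1}$ by a quantity of the type studied by Wei, Yao, and Liu [3] and by Zhang [4]. Their EDL coefficient is

$$\beta_k^{\mathrm{EDL}}=\frac{N_k-t_k^*\,g_k^{\mathrm T}s_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}},\qquad N_k=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\,|g_k^{\mathrm T}g_{k-1}|, \tag{4}$$

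where

$$t_k^*=\frac{\|g_k\|^2}{\max\{1,d_{k-1}^{\mathrm T}g_k\}+\left(\max\{0,d_{k-1}^{\mathrm T}g_k/\|g_k\|^2\}+1\right)\|g_k\|^2}. \tag{5}$$

Their main result [2, Theorem 4] is that $\liminf\|g_k\|=0$ when $f$ is uniformly convex and satisfies Assumption 1 below. The proof squares the recursion for $d_k$, estimates the resulting terms, and reaches a contradiction with a quoted lemma asserting $\sum\|g_k\|^4/\|d_k\|^2<\infty$. Both that proof and the accompanying descent lemma use the inequality [2, (32)], which does not follow from the hypotheses (see Section 3).

The closest related results concern other line searches or other coefficients. Dai and Liao in [1] treated (3) on uniformly convex functions, assuming descent directions and strong Wolfe steps. They bounded $\|d_k\|$ and applied a convergence criterion of Dai et al. [5]. Alhawarat et al. in [6, Theorem 3.3] followed that scheme for a coefficient resembling (4). Yao, Lu, and Wei in [7] analyzed the fixed-parameter predecessor of EDL, also with strong Wolfe steps. These arguments use a curvature condition that backtracking does not enforce. Chen et al. in [8] allowed Armijo steps on uniformly convex functions, but for a different direction, constructed to give sufficient descent under every line search.

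We prove the theorem of [2] directly. Whenever the last step has lowered $f$, the new EDL direction is a sufficient descent direction whose length is at most a fixed multiple of $\|g_k\|$. The usual argument for steepest descent then applies. This removes the squared recursion, the quoted summability lemma, and the argument by contradiction. It also shows that every line search terminates.

Several ingredients are known. Bounding $\|d_k\|$ by the triangle inequality follows Dai and Liao [1], and a comparable estimate of $\beta_k^{\mathrm{EDL}}$ appears in the long chain [2, (39)], which we replace by a projection. Obtaining descent from the identity $g_k^{\mathrm T}s_{k-1}=s_{k-1}^{\mathrm T}y_{k-1}+g_{k-1}^{\mathrm T}s_{k-1}$ is an idea of Dai and Yuan [9]. To our recollection, they also combined it with convexity for their own coefficient in [10]. The step size bound is the classical one for Armijo's rule [11, 12], and the passage to a linear rate is Polyak's [13]. Our contribution is to combine these ideas into a short, complete proof for (4). Every estimate used is proved below.

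Section 2 states the algorithm and proves its convergence. Section 3 contains the example concerning the original proof, and Section 4 concludes.

## 2. The EDL Method and Its Convergence

Fix $0<\omega<1/2$ and $0<\varphi<1$. We say that a number $\alpha>0$ *passes* at iteration $k$ if

$$f(x_k+\alpha d_k)\le f(x_k)+\omega\alpha\,g_k^{\mathrm T}d_k, \tag{6}$$

and that it *fails* otherwise.

> **Algorithm 1 (backtracking).** Return as $\alpha_k$ the first of $1,\varphi,\varphi^2,\dots$ that passes.

> **Algorithm 2 (EDL method [2]).** Given $x_0$, repeat for $k=0,1,\dots$
> 1. If $g_k=0$, stop.
> 2. Form $d_k$ from (2), with $\beta_k=\beta_k^{\mathrm{EDL}}$.
> 3. Find $\alpha_k$ by Algorithm 1 and set $x_{k+1}=x_k+\alpha_kd_k$.

Stopping tolerances are omitted because the theorem is asymptotic. If the method stops, we continue $\{x_k\}$ as a constant sequence. The denominator in (5) is at least $1+\|g_k\|^2$, so $0\le t_k^*\le1$. No other property of (5) will be needed.

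The hypotheses are those of [2].

**Assumption 1.**

(1) The set $\mathscr M=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(2) For some $L>0$ and all $u,v$ in a neighborhood of $\mathscr M$,

$$\|g(u)-g(v)\|\le L\|u-v\|. \tag{7}$$

Uniform convexity is used in the form [2, (22)]: for some $\theta>0$,

$$f(u)\ge f(v)+g(v)^{\mathrm T}(u-v)+\frac\theta2\|u-v\|^2,\quad u,v\in\mathscr M. \tag{8}$$

Decreasing $\theta$ if necessary, we take $\theta\le L$. Since $\mathscr M$ is compact, $f$ attains its minimum $f_*$ at a point $x_*\in\mathscr M$. Put

$$c=\frac{\theta}{2L},\qquad K=1+\frac{L+1}{\theta},\qquad \bar\alpha=\min\left\{1,\frac{\varphi(1-\omega)c}{LK^2}\right\}.$$

**Lemma 2.** *Let Assumption 1 and (8) hold. Suppose that a step of (2) leads from $x_{k-1}\in\mathscr M$ to a point $x_k$ with $f(x_k)<f(x_{k-1})$, and that $g_{k-1}$ and $g_k$ are nonzero. Then the EDL direction $d_k$ is well defined, and*

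$$\|d_k\|\le K\|g_k\|,\qquad g_k^{\mathrm T}d_k\le-c\|g_k\|^2. \tag{9}$$

*Proof.* Write $s=s_{k-1}\ne0$ and $y=y_{k-1}$. By (7), $\|y\|\le L\|s\|$. Adding (8) for the two orderings of $x_{k-1},x_k$ gives $s^{\mathrm T}y\ge\theta\|s\|^2>0$. Since $s=\alpha_{k-1}d_{k-1}$, the denominator of $\beta_k^{\mathrm{EDL}}$ is positive, and

$$d_k=-g_k+\frac{N_k-t_k^*\,g_k^{\mathrm T}s}{s^{\mathrm T}y}\,s. \tag{10}$$

Let $p$ be the orthogonal projection of $g_k$ onto the line through $0$ and $g_{k-1}$. Then $N_k=\|g_k\|(\|g_k\|-\|p\|)$. Neither $0$ nor $g_{k-1}$ is closer to $g_k$ than $p$ is, so

$$0\le N_k\le\|g_k\|\,\|g_k-p\|\le\|g_k\|\min\{\|g_k\|,\|y\|\}. \tag{11}$$

Thus the numerator in (10) has absolute value at most $(L+1)\|g_k\|\|s\|$. The denominator is at least $\theta\|s\|^2$, which proves the first inequality in (9).

Next, (8) and $f(x_k)<f(x_{k-1})$ give $g_{k-1}^{\mathrm T}s\le-\frac\theta2\|s\|^2\le-c\,s^{\mathrm T}y$. Adding $s^{\mathrm T}y$ yields

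$$g_k^{\mathrm T}s\le(1-c)\,s^{\mathrm T}y. \tag{12}$$

From (10)–(12) and $c<1$, we obtain

$$g_k^{\mathrm T}d_k=-\|g_k\|^2+N_k\frac{g_k^{\mathrm T}s}{s^{\mathrm T}y}-t_k^*\frac{(g_k^{\mathrm T}s)^2}{s^{\mathrm T}y}\le-\|g_k\|^2+(1-c)N_k\le-c\|g_k\|^2.\qquad\square$$

The next lemma is standard. Its proof is arranged so that (7) and (8) are applied only to points of $\mathscr M$, since rejected trial points may lie outside that set.

**Lemma 3.** *Let Assumption 1 and (8) hold. If $x_k\in\mathscr M$, $g_k\ne0$, and $d_k$ satisfies (9), then Algorithm 1 terminates with $\alpha_k\ge\bar\alpha$.*

*Proof.* All small $\alpha$ pass, because $g_k^{\mathrm T}d_k<0$ and $\omega<1$. All large $\alpha$ fail, because $f\ge f_*$. Let $a\in(0,\infty)$ be the infimum of the failing values. By continuity, (6) is an equality at $a$, so $z=x_k+ad_k$ lies in $\mathscr M$. By (8) and then (7),

$$\omega a\,g_k^{\mathrm T}d_k=f(z)-f(x_k)\le a\,g(z)^{\mathrm T}d_k\le a\,g_k^{\mathrm T}d_k+La^2\|d_k\|^2.$$

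With (9), this gives $a\ge(1-\omega)c/(LK^2)$. Every $\alpha<a$ passes, so Algorithm 1 terminates. Either $\alpha_k=1$, or $\alpha_k/\varphi$ fails and hence $\alpha_k\ge\varphi a$. $\square$

The following statement contains [2, Theorem 4].

**Theorem 4.** *Let Assumption 1 hold and let $f$ be uniformly convex in the sense of (8). Then Algorithm 2 is well defined, and*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{f(x_0)-f_*}{\omega c\bar\alpha}. \tag{13}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* The direction $d_0=-g_0$ satisfies (9). Suppose that $x_k\in\mathscr M$, $g_k\neq0$, and $d_k$ satisfies (9). By Lemma 3 and (6), the point $x_{k+1}$ is defined and

$$f(x_k)-f(x_{k+1})\ge\omega c\bar\alpha\|g_k\|^2. \tag{14}$$

The decrease is strict, so $x_{k+1}\in\mathscr M$, and Lemma 2 gives (9) for $d_{k+1}$ unless the method stops. By induction, (14) holds at every iteration. It holds trivially after a stop. Summing (14) gives (13). $\square$

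This completes the proof of the theorem of [2]. Two further consequences follow under the same hypotheses.

*Remark 5 (linear rate).* Apply (8) with $u=x_*$ and $v=x_k$, and complete the square. This gives $\|g_k\|^2\ge2\theta(f(x_k)-f_*)$. Using this in (14), and using (8) with $g(x_*)=0$, we obtain

$$\frac\theta2\|x_k-x_*\|^2\le f(x_k)-f_*\le(1-2\theta\omega c\bar\alpha)^k\,(f(x_0)-f_*).$$

Here $0<2\theta\omega c\bar\alpha<1$, since $\bar\alpha\le1/L$.

*Remark 6 (other parameters and steps).* The proof is unchanged if $t_k^*$ is replaced by any $t_k\in[0,1]$. Lemma 2 also does not depend on how the step was chosen. An exact line search lowers $f$ at least as much as Algorithm 1, so (14) and (13) remain valid. A Wolfe step satisfies (6) and $g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k$ for a fixed $\sigma\in(\omega,1)$. In that case,

$$(1-\sigma)c\|g_k\|^2\le y_k^{\mathrm T}d_k\le L\alpha_kK^2\|g_k\|^2,$$

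so (13) holds with $\bar\alpha=(1-\sigma)c/(LK^2)$.

## 3. A Numerical Example

This section is not needed for Theorem 4. It explains why the original proof cannot simply be abridged. In our notation, the upper bound in [2, (32)] reads

$$\frac{N_k}{d_{k-1}^{\mathrm T}y_{k-1}}\le\frac{\|g_k\|^2}{\lambda\,|g_k^{\mathrm T}d_{k-1}|},\quad\lambda\ge1. \tag{15}$$

Take

$$f(\xi,\eta)=\xi+\tfrac18\xi^2+\xi\eta+\tfrac52\eta^2,\qquad x_0=(0,0).$$

The Hessian is constant, with positive trace and determinant $1/4$, so all hypotheses of Theorem 4 hold. We have $g_0=(1,0)$ and $f(x_0+d_0)=-7/8<-\omega$. Hence $\alpha_0=1$ for every admissible $\omega$ and $\varphi$, and

$$g_1=\left(\tfrac34,-1\right),\qquad\|g_1\|=\tfrac54,\qquad N_1=\tfrac58,\qquad d_0^{\mathrm T}y_0=\tfrac14,\qquad g_1^{\mathrm T}d_0=-\tfrac34.$$

At $k=1$, inequality (15) becomes $5/2\le25/(12\lambda)$, which is false for every $\lambda\ge1$.

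In this example, $g_1^{\mathrm T}s_0/s_0^{\mathrm T}y_0=-3$. A negative value of this ratio only helps descent, but (15) involves its absolute value. Lemma 2 needs only the one-sided bound (12).

## 4. Conclusion

For uniformly convex functions satisfying Assumption 1, the convergence of the EDL method with backtracking reduces to the projection bound (11) and the one-sided estimate (12). The rest is the elementary analysis of Armijo's rule. The resulting proof quotes no convergence theorem, closes the gap caused by (15), and strengthens $\liminf\|g_k\|=0$ to linear convergence of the iterates. It uses uniform convexity in both parts of (9), and we make no claim for nonconvex objectives.
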